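# Small Trust Regions Can Collapse Offline Policy Optimization with Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior Sampling-based Policy Optimization (PSPO) reweights a model ensemble on a fresh evidence batch and then improves the policy inside a KL trust region. It is known to converge when a stability index $\chi$ is below 1, provided the batch is fixed and the trust region is dropped. We determine, up to a universal factor, how large $\chi$ can be before the exact tabular algorithm with both features can lose an optimal policy. For discount at least $0.99$, regularization strength at most $Q_{\max}/10$, and $\chi\ge500$, we construct a large instance with three models and two batches. At every sufficiently small radius, an adaptive order of the batches makes 99% of the iterates have nearly the worst possible return. With random batches, such iterates almost surely occur infinitely often. Fixing the batch or dropping the trust region removes the failure. Conversely, for discount at least $1/2$ and $\chi\le10^{-3}$, a run started at a regularized optimum stays nearly optimal for every radius and batch sequence.

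## 1 Introduction

Model-based offline reinforcement learning plans with dynamics that the data do not identify. PSPO, due to Lin et al. [1], handles this with a posterior that favors models agreeing with the current critic. Since this posterior moves during training, PSPO also confines each policy update to a KL trust region.

The convergence theorem of [1] assumes
$$
\chi:=\frac{\beta D\Delta}{1-\gamma}\Big(1+\gamma+\frac{\gamma Q_{\max}}{\alpha}\Big)<1. \tag{1}
$$
Here $\beta$ is the inverse temperature of the posterior, $\alpha$ is the regularization strength, and $D,\Delta$ bound Bellman residuals and model disagreement. The theorem treats one fixed batch and unconstrained Gibbs updates. Algorithm 1 of [1] instead forms a new batch at each iteration and enforces the trust region.

One might expect this cautious algorithm to tolerate much more than (1). When $\chi$ is a constant and $\alpha$ is small, every posterior is very close to the prior. Moreover, every exact update improves the regularized value at every state. This leads to the question: *How far can the stability condition be relaxed once the batch changes and the trust region is enforced?*

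For discounts near 1, we show that in the worst case it can be relaxed by at most a constant factor. Our contributions are the following.

**Construction.** Take rewards in $[-1,1]$, $\gamma\ge0.99$, $\alpha\le Q_{\max}/10$, and $\chi\ge500$. For small enough radii, exact updates on our instance can carry an optimal policy to one with return at most $-0.99\,Q_{\max}$ under every model (Theorem 1). All posterior weights stay within $150(1-\gamma)^2\alpha$ of uniform. Thus the fluctuation vanishes as $\alpha\to0$, while the loss does not.

**Matching Guarantee.** For $\gamma\ge1/2$ and $\chi\le10^{-3}$, a run started at a regularized optimum keeps regularized regret $O(\chi^2(1-\gamma)\alpha)$ forever (Theorem 2). The bound is independent of the radius, the batches, and the numbers of states, actions, and models.

## 2 Related Work

**Critic-Dependent Posteriors.** The closest work is [1]. Its two-model example has three fixed points, but every orbit studied there converges. Its Remark 3 notes that a posterior update may undo the gain of a policy update, without bounding the accumulated loss. The related method of [2] proves monotone improvement with a different belief and a divergence penalty accumulated along trajectories.

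**Errors in Policy Optimization.** Approximate policy iteration [3] and regularized natural policy gradient [4] have error floors proportional to the evaluation error. Both update all states at one rate. Lazić et al. [5] show that the constrained steps of TRPO [6] suffer linear regret on a noisy bandit at a fixed radius. In our example evaluation is exact, and an arbitrarily small model fluctuation costs almost the whole range of returns.

**Unequal Update Rates.** Asynchronous or nonuniform updates can make policy iteration with incomplete evaluation fail to converge [7, 8]. Our construction is closest in spirit to the price of uncertainty of Balcan, Blum, and Mansour [9], where small cost perturbations steer improving moves in a potential game to much worse states. Here the order of moves must come from the trust region, the perturbation must come from the posterior, and regularization creates a threshold. Our upper bound adapts the total-variance technique of Azar, Munos, and Kappen [10].

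## 3 Preliminaries and Notations

The state space $\mathcal S$, action space $\mathcal A$, and model set $\mathcal T$ are finite. Let $|r|\le R_{\max}$, $H=1/(1-\gamma)$, $Q_{\max}\ge HR_{\max}$, and $\mathcal Q=\{Q:\|Q\|_\infty\le Q_{\max}\}$. The initial distribution $\rho_0$, reference policy $\mu$, prior $P_0$, and trust-region state distribution $\nu$ have full support. We write $\pi_s=\pi(\cdot|s)$.

A distribution $P$ over models induces the kernel $\bar T_P=\mathbb E_{T\sim P}T$. Under this kernel, $\mathcal J_P(\pi)$ is the ordinary discounted return. **All value functions below are regularized:**
$$
Q_P^\pi=r+\gamma\bar T_PV_P^\pi,\qquad V_P^\pi(s)=\langle\pi_s,Q_P^\pi(s,\cdot)\rangle-\alpha\,\mathrm{KL}(\pi_s\|\mu_s).
$$
The regularized return is $\widehat{\mathcal J}_P(\pi)=\mathbb E_{\rho_0}V_P^\pi$. The soft Bellman operator
$$
\mathcal B_P^*Q=r+\gamma\bar T_P\big(\alpha\log\mathbb E_\mu e^{Q/\alpha}\big)
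$$
is a $\gamma$-contraction with fixed point $Q_P^*$, and the Gibbs policy $\pi_P^*\propto\mu e^{Q_P^*/\alpha}$ is optimal [1, Theorem 1]. Its value $V_P^*$ satisfies, for every $\pi$,
$$
\langle\pi_s,Q_P^*(s,\cdot)\rangle-\alpha\,\mathrm{KL}(\pi_s\|\mu_s)=V_P^*(s)-\alpha\,\mathrm{KL}(\pi_s\|\pi^*_{P,s}). \tag{2}
$$
We call $V_P^*-V_P^\pi$ the *regret* of $\pi$.

## 4 Formulation

### 4.1 Posterior Distribution

We use the definitions of [1]. Let $\mathcal B_T^\pi Q=r+\gamma T\,\mathbb E_\pi Q$ be the unregularized target. For a batch $E$ of state-action pairs, let $\mathcal F(T)$ be the mean of $(Q-\mathcal B_T^\pi Q)^2$ over $E$. The posterior is
$$
P_{Q,\pi,E}(T)\propto P_0(T)e^{-\beta\mathcal F(T)}.
$$
The constants in (1) are
$$
D=\sup_{\pi,\,Q\in\mathcal Q,\,T}\|Q-\mathcal B_T^\pi Q\|_\infty,\qquad 
\Delta=\sup_{Q\in\mathcal Q,\,T,\,T'}\|\mathcal B_T^*Q-\mathcal B_{T'}^*Q\|_\infty .
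$$
A distribution is *admissible* if it is $P_0$ or equals some $P_{Q,\pi,E}$ with $Q\in\mathcal Q$.

### 4.2 The Constrained Iteration

We study Algorithm 1 of [1] with both stages solved exactly. Given a batch $E_k$, the first stage finds $(Q_k,P_k)$ with
$$
P_k=P_{Q_k,\pi_k,E_k},\qquad Q_k=\mathcal B^*_{P_k}Q_k. \tag{3}
$$
The second stage is Equation (10) of [1]:
$$
\pi_{k+1}\in\arg\max\Big\{\widehat{\mathcal J}_{P_k}(\pi):\ \sum_s\nu(s)\,\mathrm{KL}(\pi_s\|\pi_{k,s})\le\epsilon\Big\}. \tag{4}
$$
Ties may be broken by any rule that does not see future batches.

**Proposition 1 (Statewise Form of an Update).** *Let $\pi_k$ have full support, and write $P=P_k$ and $\pi'=\pi_{k+1}$. There is $\lambda\ge0$, positive only if the constraint is tight, such that*
$$
\pi'(a|s)\propto\pi_k(a|s)^{1-w(s)}\Big(\mu(a|s)e^{Q_P^{\pi'}(s,a)/\alpha}\Big)^{w(s)},\qquad 
w(s)=\frac{\alpha d(s)}{\alpha d(s)+\lambda\nu(s)}. \tag{5}
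$$
*Here $d(s)\in[\rho_0(s),H]$ is the discounted occupancy of $\pi'$. Moreover $V_P^{\pi'}\ge V_P^{\pi_k}$ at every state, and $\lambda=0$ implies $\pi'=\pi_P^*$.*

The trust region therefore gives each state its own learning rate, governed by $d(s)/\nu(s)$.

## 5 The Stability Threshold of Constrained PSPO

### 5.1 Collapse Above the Threshold

Take $R_{\max}=1$ and $Q_{\max}=H$, so that every return lies in $[-H,H]$. Call $\pi$ *collapsed* if $\mathcal J_P(\pi)\le-0.99H$ for every distribution $P$ over the models, including each single model.

**Theorem 1 (Collapse).** *Let $\gamma\in[0.99,1)$ and $0<\alpha\le H/10$. Let $\beta$ be such that $\chi\ge500$ when $D=2H$ and $\Delta=2\gamma H$. There is an instance with these values of $D,\Delta$, two actions, three models, uniform $P_0,\mu,\nu$, and two single-query batches $E_\pm$, with the following properties.*

*For batch $E_\pm$, Equation (3) determines a unique posterior $P_\pm$. It is independent of the policy, and its weights are within $150\alpha/H^2$ of $1/3$.*

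*There is $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and every start $\pi_0$ equal to $\mu$ or to some $\pi_P^*$:*

1. *Some adaptive order of $E_+$ and $E_-$ makes the set of $k$ with $\pi_k$ collapsed have lower density at least $0.99$.*
2. *If the batches are chosen by independent fair coins, then almost surely infinitely many $\pi_k$ are collapsed.*
3. *If one batch $E_\pm$ is used throughout, then $\pi_k=\pi^*_{P_\pm}$ for all large $k$.*

*Under every mixture of the models, each $\pi_P^*$ has return at least $(\tanh(1/\alpha)-0.01)H$, and $\mu$ has return at least $-0.001H$.*

**Remark 1 (Both Features Are Needed).** Without the trust region, each update returns $\pi^*_{P_+}$ or $\pi^*_{P_-}$, whatever the batch order. With the trust region and a fixed batch, the run reaches one of these policies. For small $\alpha$, both have return above $0.98H$. On this instance only the combination fails.

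**Remark 2 (Outline of the Mechanism).** At constant $\chi$, a change of batch can shift values by order $\chi\alpha/\sqrt H$. A state adapted to the wrong batch then has regret $\alpha R$, with $R$ of order $\chi^2/H$.

Now consider a state whose good action leads to a slowly updated subtree and whose bad action leads to a quickly updated one. If the slow subtree carries regret, the state shifts toward its bad action. The fast subtree can then be degraded before the state reacts. Each level thus transforms a small regret by $R\mapsto\gamma R+\Theta(R^2)$. This grows once $R$ exceeds a constant multiple of $1/H$, that is, once $\chi$ exceeds a constant.

### 5.2 Retention Below the Threshold

**Theorem 2 (Retention).** *Consider any instance with $\gamma\ge1/2$ and $\chi\le10^{-3}$. Let $\pi_0=\pi^*_{P'}$ for an admissible $P'$. Run (4) with any radius and any sequence of admissible $P_k$. Then, for every $k$ and every admissible $P$,*
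$$
\|V_P^*-V_P^{\pi_k}\|_\infty\le2(200\chi)^2(1-\gamma)\alpha\le0.08(1-\gamma)\alpha .
$$
*In particular, $\mathcal J_P(\pi_k)\ge\mathcal J_P(\mu)-0.08(1-\gamma)\alpha$.*

**Relationship Between the Results.** Both theorems cover the same iteration, started at the same regularized optima. For $\gamma\ge0.99$ and $\alpha\le Q_{\max}/10$, they place the worst-case threshold for keeping a good policy between $\chi=10^{-3}$ and $\chi=500$. Hence neither $1/(1-\gamma)$ nor $Q_{\max}/\alpha$ in (1) can be replaced by a smaller power in a guarantee for this iteration that holds at every radius. This is consistent with Theorem 3 of [1], which concerns fixed-batch Gibbs updates.

## 6 Conclusion

When batches change, the stability index of PSPO controls whether exact trust-region updates can destroy a good policy. In the parameter range above, a small index protects a regularized optimum, while a large constant index permits almost the worst possible return. Convergence from an arbitrary start under changing batches remains open.

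## Appendix A Proofs

### A.1 One Constrained Update

*Proof of Proposition 1.* The objective is the occupancy-weighted sum of $\langle\pi_s,r(s,\cdot)\rangle-\alpha\mathrm{KL}(\pi_s\|\mu_s)$. Occupancies are smooth in the policy and bounded below by $\rho_0>0$. If $\pi'$ had a zero entry, the feasible policy $(1-t)\pi'+t\pi_k$ would gain at least $ct\log(1/t)-O(t)$ for some $c>0$. This is positive for small $t$, so $\pi'$ has full support.

The constraint is convex and $\pi_k$ is strictly feasible, so the KKT conditions are necessary. By the policy gradient formula they read
$$
d(s)\Big[Q_P^{\pi'}(s,a)-\alpha\log\frac{\pi'(a|s)}{\mu(a|s)}\Big]=\lambda\nu(s)\log\frac{\pi'(a|s)}{\pi_k(a|s)}+c(s).
$$
This rearranges to (5). It also says that $\pi'_s$ maximizes the concave function
$$
p\mapsto\langle p,Q_P^{\pi'}(s,\cdot)\rangle-\alpha\mathrm{KL}(p\|\mu_s)-\frac{\lambda\nu(s)}{d(s)}\mathrm{KL}(p\|\pi_{k,s}).
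$$
Comparing with $p=\pi_{k,s}$ shows that the evaluation operator of $\pi_k$ maps $V_P^{\pi'}$ to a function no larger than $V_P^{\pi'}$. Iterating this monotone contraction gives $V_P^{\pi_k}\le V_P^{\pi'}$. If $\lambda=0$, then $\pi'$ is the Gibbs policy of its own action values, so $Q_P^{\pi'}=Q_P^*$. ∎

### A.2 A Three-Model Construction

We first allow a nonuniform $\nu$, and make it uniform at the end of A.4. We use $H\ge100$ and $\tanh x\ge\frac34\min(x,1)$ for $x\ge0$.

Put $B=400\alpha/H^2\le0.4$. Since $1+\gamma\le0.2H/\alpha$,
$$
500\le\chi\le1.25\,\beta(2\gamma H)^2H^2/\alpha .
$$
Hence some $\kappa\in(0,1]$ satisfies $\beta(2\gamma H\kappa)^2=B$. Put $m=\lfloor\sqrt{H/2}\rfloor\ge0.6\sqrt H$.

The actions are $\pm1$ and the models are $T_+,T_-,T_0$. There are four kinds of states.

- **Sinks.** The states $\oplus$ and $\ominus$ are absorbing, with rewards $+1$ and $-1$.
- **Corridors.** For each $a\in\{\pm1\}$, corridor $a$ has positions $-m<i<m$. Position $m$ means $\oplus$ and position $-m$ means $\ominus$. Model $T_\pm$ moves $i$ to $i\pm a$, and $T_0$ averages these two moves.
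- **Query states.** At $e_+$, model $T_-$ moves to $\oplus$ with probability $\kappa$ and otherwise to $\ominus$. The other two models move to $\ominus$. At $e_-$, the roles of $T_+$ and $T_-$ are exchanged. The batches are $E_\pm=\{(e_\pm,1)\}$.
- **Tree.** A complete binary tree of height $n$ has the same transitions in all models. At height $h\ge1$, action $a$ earns $a\alpha x_h$ and moves to child $a$. At a leaf, action $a$ moves to position $0$ of corridor $a$.

All other rewards are zero. Off the tree, the two actions have identical effects. The height $n$ and the numbers $x_h\in(0,1/\alpha]$, with $x_n=1/\alpha$, are fixed in A.3. Let $\rho_0$ have full support and mass $0.999$ at the root.

Always $D\le H+1+\gamma H=2H$ and $\Delta\le2\gamma H$. The first bound is attained at the root. The second is attained in a corridor, where $T_+$ and $T_-$ have different successors.

**Lemma 1 (The Two Posteriors).** *The posteriors $P_\pm$ are as stated in Theorem 1. There is $y\ge8/\sqrt H$, independent of the tree, with the following property. For every policy equal to $\mu$ off the tree, action $a$ at a leaf has value $\pm a\alpha y$ under $P_\pm$.*

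*Proof.* By symmetry consider $E_+$. Let $p$ be the weight of $T_-$ in a solution of (3). The critic equals $\pm H$ at the sinks for both actions, so the scoring policy is irrelevant. At $e_+$, the residual has magnitude $2\gamma H\kappa(1-p)$ for $T_-$ and $2\gamma H\kappa p$ for the other models. Those two therefore have equal weights, and (3) reduces to
$$
p=\frac1{1+2e^{u}},\qquad u=B(1-2p).
$$
The right side is a $B/2$-Lipschitz self-map of $[0,1]$, and it is below $1/3$ at $p=1/3$. So the solution is unique, $p<1/3$, and $B/3\le u\le B$.

The mean step in corridor $a$ is $at$, where
$$
t=\frac{1-3p}2=\frac{1-e^{-u}}{2+e^{-u}}\in\Big[\frac B{10},\frac B2\Big].
$$
The lower bound uses $(1-e^{-B/3})/3\ge(B/9)(1-B/6)$. Every weight is within $2t/3\le150\alpha/H^2$ of $1/3$.

Let $\psi=\operatorname{artanh}t\ge t$, and let $L$ be the exit time from position $0$ of corridor $+1$. A path to $m$ is $e^{2m\psi}$ times as likely as its reflection. Thus the exit sign is independent of $L$ and has mean $\tanh(m\psi)$. Wald's identity gives
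$$
t\,\mathbb EL=m\tanh(m\psi)\le m^2t.
$$
So $\mathbb E\gamma^{L+1}\ge1-(m^2+1)/H\ge0.49$. The value of action $+1$ at a leaf is therefore
$$
\alpha y:=H\tanh(m\psi)\,\mathbb E\gamma^{L+1}\ge0.49H\tanh\big(24\alpha H^{-3/2}\big)\ge8\alpha/\sqrt H .
$$
The last step uses $24\alpha H^{-3/2}\le1$. ∎

### A.3 Amplification Along the Tree

We consider policies that equal $\mu$ off the tree. Proposition 1 preserves this property. At a tree state write $\pi(a|s)\propto e^{az}$, so that the mean action is $\tanh z$. The divergence between parameters $z$ and $x$ is
$$
\mathrm{kl}(z,x)=(z-x)\tanh z-\log\cosh z+\log\cosh x .
$$

Set $\zeta_0=-y$ and $R_0=\mathrm{kl}(-y,y)=2y\tanh y$. For $h\ge1$ define
$$
c_h=\frac{\gamma R_{h-1}}4,\qquad x_h=\min\Big(c_h,\frac1\alpha\Big),\qquad \zeta_h=x_h-2c_h,\qquad R_h=\gamma R_{h-1}+\mathrm{kl}(\zeta_h,x_h). \tag{6}
$$
Let $z^\dagger$ be the policy with parameter $\zeta_h$ at every state of height $h$.

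The two subtrees of any internal state are isomorphic. Hence every $\pi_P^*$ has parameter $x_h$ at height $h\ge1$. Also $\pi^*_{P_+}$ has parameter $y$ at the leaves. By (2) and induction, $z^\dagger$ has regret $\alpha R_h$ at height $h$ under $P_+$.

**Lemma 2 (Growth of Regret).** *There is $h_0$ such that $x_h=1/\alpha$ and $\zeta_h\le-H/16$ for all $h\ge h_0$.*

*Proof.* We have $\zeta_h\le-c_h$. Pinsker's inequality gives
$$
\mathrm{kl}(\zeta_h,x_h)\ge\mathrm{kl}(\zeta_h,0)-x_h\tanh\zeta_h\ge\tfrac12\tanh^2c_h+x_h\tanh c_h .
$$
Thus $c_{h+1}\ge\Psi(c_h)$ for the continuous increasing function
$$
\Psi(c)=c-\frac cH+\gamma\Big(\tfrac18\tanh^2c+\tfrac14\min(c,1/\alpha)\tanh c\Big).
$$
Let $\bar c=H(1+1/\alpha)/16$.

- On $[16/H,1]$, the last term is at least $9\gamma c^2/128>c/H$.
- On $[1,\bar c]$, it exceeds $(1+\min(c,1/\alpha))/16\ge c/H$.

So $\Psi(c)-c$ has a positive minimum on $[16/H,\bar c]$. Lemma 1 gives $c_1=\frac\gamma2y\tanh y\ge16/H$. Therefore $c_h$ eventually exceeds $\bar c$, and it stays above $\bar c$ by monotonicity of $\Psi$. Finally, $\bar c\ge\max(1/\alpha,H/16)$. ∎

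Choose $n$ with $\gamma^{n-h_0}\le10^{-3}$. Starting at the root, heights at least $h_0$ carry discounted weight at least $0.999H$. At these heights the reward equals the action. This gives three facts under every mixture of models.

- **A policy within distance $1$ of $z^\dagger$ at every internal state is collapsed.** Its mean reward at these heights is at most $-\tanh(5.25)<-0.9999$. Its return from the root is thus at most $-0.997H$, and its return from $\rho_0$ is at most $-0.99H$.
- Each $\pi_P^*$ has mean reward $\tanh(1/\alpha)$ at these heights. Its return is at least $(\tanh(1/\alpha)-0.01)H$.
- By symmetry, $\mu$ has return $0$ from the root. Its return from $\rho_0$ is at least $-0.001H$.

Number the tree states $s_1,\dots,s_M$ recursively: first the subtree of child $+1$, then the state itself, then the subtree of child $-1$. The last state $s_M$ is a leaf. For a parameter vector $z$, define
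$$
f_i^P(z)=\frac{Q_P^{z}(s_i,+1)-Q_P^{z}(s_i,-1)}{2\alpha}.
$$
This is continuous and depends only on the parameters strictly below $s_i$.

Put $Z=H(1+\alpha)/\alpha$. The KL cost per step is at most $\alpha$, so $|Q_P^z|\le\alpha Z$ and $|f_i^P|\le Z$. By (5), the box $[-Z,Z]^M$ is invariant. It contains every start allowed in Theorem 1.

Let $P(j)=P_-$ if $s_j$ is a leaf, and $P(j)=P_+$ otherwise. A *$\delta$-sweep* is a sequence $z^{(1)},\dots,z^{(M)}$ in the box satisfying
$$
|z_i^{(j)}-z_i^{(j-1)}|\le\delta\quad(i<j),\qquad 
|f_i^{P(j)}(z^{(j)})-z_i^{(j)}|\le\delta\quad(i\ge j). \tag{7}
$$

**Lemma 3 (Outcome of a Sweep).** *There is $\delta\in(0,\min(y,1/2)]$ such that every $\delta$-sweep has $\|z^{(M)}-z^\dagger\|_\infty\le1/2$.*

*Proof.* First let $\delta=0$. We show by induction on $j$ that $z_i^{(j)}=z_i^\dagger$ for all $i\le j$. Coordinates $i<j$ are inherited from the previous stage. If $s_j$ is a leaf, then $z_j^{(j)}=f_j^{P_-}=-y$.

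Otherwise let $s_j$ have height $h\ge1$, and evaluate under $P_+$. Its $+1$ subtree precedes it and so agrees with $z^\dagger$. That child has regret $\alpha R_{h-1}$. Its $-1$ subtree follows it and so satisfies $z_i=f_i^{P_+}(z)$. By backward induction, that child has regret $0$. The two children have equal optimal values, so
$$
z_j^{(j)}=x_h-\gamma R_{h-1}/2=\zeta_h .
$$

If the lemma failed for a sequence $\delta\to0$, compactness and continuity would give a $0$-sweep that does not end at $z^\dagger$. ∎

### A.4 Realizing the Sweep by Exact Updates

*Proof of Theorem 1.* Nothing chosen so far depends on $\nu$ or $\epsilon$. Put
$$
\Lambda=\frac{4ZH}{\delta\min_s\rho_0(s)}.
$$
Choose a rational $\theta\in(0,1/2]$ with $500M^2Z\Lambda\theta\cosh Z\le\delta$. Set $\nu_j=\nu(s_j)=\theta^{3^j}$, and spread the remaining mass evenly off the tree.

Write one update as $z\mapsto z'$. Since $\mathrm{kl}$ is a Bregman divergence of $\log\cosh$, on the box we have
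$$
\frac{(z_i'-z_i)^2}{2\cosh^2Z}\le\mathrm{kl}(z_i',z_i)\le\frac{(z_i'-z_i)^2}2. \tag{8}
$$
In particular, $|z_i'-z_i|\le\cosh(Z)\sqrt{2\epsilon/\nu_i}$. Choose $\epsilon_0\le1$ so small that one update changes each $f_i^{P_\pm}(z)-z_i$ by at most $\delta/2$.

**Step 1: a run with one batch has bounded length.** Fix $P\in\{P_+,P_-\}$ and omit it from the notation. By (5), $z_i'$ lies between $z_i$ and $f_i(z')$. Hence
$$
|z_i'-z_i|+|f_i(z')-z_i'|\le|f_i(z')-f_i(z)|+|f_i(z)-z_i| .
$$
By Proposition 1, both action values at $s_i$ are nondecreasing along the run. So $f_i$ has total variation at most $2Z$. Telescoping the inequality shows that $z_i$ has total variation at most $4Z$.

An update with $\lambda>0$ has a tight constraint. By (8), it moves some coordinate by at least $\sqrt{2\epsilon}$. There are therefore at most $3MZ/\sqrt\epsilon$ such updates in the run. An update with $\lambda=0$ gives $\pi_P^*$, which is the unique global maximizer by (2). This proves part 3.

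**Step 2: an unsettled state nearly freezes all earlier states.** In the present coordinates, (5) reads
$$
\lambda\nu_i(z_i'-z_i)=\alpha d(s_i)\big(f_i(z')-z_i'\big).
$$
Suppose $|f_i(z)-z_i|\ge\delta$. Then $|f_i(z')-z_i'|\ge\delta/2$, so $\lambda>0$. Dividing the equation for $l$ by the equation for $i$ gives
$$
|z_l'-z_l|\le\Lambda\frac{\nu_i}{\nu_l}|z_i'-z_i|. \tag{9}
$$

**Step 3: perform a sweep.** Start anywhere in the box. For $j=1,\dots,M$, apply the batch that yields $P(j)$ for as long as some $i\ge j$ has $|f_i^{P(j)}(z)-z_i|>\delta$.

By Step 2, every such update has $\lambda>0$. By Step 1, phase $j$ ends within $3MZ/\sqrt\epsilon$ updates. For $l<j\le i$ we have $\nu_i/\nu_l\le\theta$. So (9) and Step 1 bound the movement of each $z_l$ with $l<j$ during the phase by $4MZ\Lambda\theta\le\delta$.

The endpoints of the phases therefore satisfy (7). By Lemma 3, the policy is within $1/2$ of $z^\dagger$ after at most
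$$
N=3M^2Z/\sqrt\epsilon
$$
updates, and is then collapsed.

Given any history, fair coins follow this procedure with probability at least $2^{-N}$. Hence, after any fixed time, the probability of never seeing a collapsed policy is zero. This proves part 2.

**Step 4: hold the collapsed policy.** After a sweep, make $\lceil100N\rceil\le101N$ further updates. Since $f_M^{P_\pm}=\pm y$, at each of them we can choose a batch with $|f_M(z)-z_M|\ge y\ge\delta$. By (8) and (9), every $z_l$ with $l<M$ then moves by at most
$$
\Lambda\cosh(Z)\sqrt{2\epsilon}\,\frac{\sqrt{\nu_M}}{\nu_{M-1}}\le\Lambda\theta\cosh(Z)\sqrt{2\epsilon},
$$
because $\nu_M=\nu_{M-1}^3$ and $\nu_{M-1}\le\theta^2$. Its total movement is at most $303\sqrt2\,M^2Z\Lambda\theta\cosh Z\le1/2$. All these iterates are therefore collapsed. Alternating Steps 3 and 4 gives lower density at least $100/101$, which proves part 1.

**Step 5: make $\nu$ uniform.** The weights $\nu(s)$ are rational. Replace each state by a number of copies proportional to its weight. Split its initial mass and all transitions into it evenly among the copies. Let each batch query one copy of its state, and take the uniform trust-region distribution. This leaves $D$, $\Delta$, and $P_\pm$ unchanged.

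Under any policy, copies of a state have equal occupancies and equal action values. By (5), a policy that agrees across copies is therefore updated to another such policy. On these policies, the objective and the constraint equal those of the original instance. Thus every run of the new instance from an allowed start is a run of the original one. ∎

### A.5 An Invariant Set Below the Threshold

Write $\pi^\circ,Q^\circ,V^\circ$ for the regularized optimum under $P_0$. Let $K_P$ be the state transition matrix of $\pi^\circ$ under $\bar T_P$. Put $K=K_{P_0}$ and $G=(I-\gamma K)^{-1}$.

For a function $f$ from states to a Euclidean space, define
$$
\|f\|_G=\max_s(G|f|)(s),\qquad \sigma_f(s)^2=\gamma^2\,\mathbb E_{s'\sim K(\cdot|s)}|f(s')-Kf(s)|^2 .
$$
Cauchy–Schwarz gives $\|f\|_G^2\le H\,\||f|^2\|_G$. The next lemma is a vector-valued form of the total-variance bound used in [10].

**Lemma 4 (Total Variance).** *If $g=G\ell$, then $\|\sigma_g^2\|_G\le2\|\ell\|_G^2$.*

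*Proof.* Since $\gamma Kg=g-\ell$,
$$
\sigma_g^2=\gamma^2K|g|^2-|g-\ell|^2\le-(I-\gamma K)|g|^2+2|g||\ell| .
$$
Apply the nonnegative matrix $G$ and use $|g|\le\|\ell\|_G$. ∎

*Proof of Theorem 2.*

**Step 1: admissible distributions are close to the prior.** We have $\mathcal B_T^\pi Q=\mathcal B_T^*\tilde Q$ for the action-independent critic $\tilde Q=\mathbb E_\pi Q\in\mathcal Q$. So the residuals of two models differ by at most $\Delta$, and their scores differ by at most $2D\Delta$. Since $\beta D\Delta\le10^{-3}$, every admissible $P$ has the form
$$
P=(1+u)P_0,\qquad |u|\le e^{2\beta D\Delta}-1\le\xi:=2.5\beta D\Delta .
$$
In particular, $|\bar T_P-\bar T_{P_0}|\le\xi\bar T_{P_0}$ entrywise.

Set
$$
\omega=5\chi\le0.005,\qquad \eta=\frac{10\omega\alpha}{\sqrt H},\qquad \tau=\frac{1600\omega^2\alpha}H .
$$
Using $\gamma\ge1/2$, we obtain
$$
\xi H\le\omega,\qquad 10\xi\sqrt H\,Q_{\max}\le\eta,\qquad \sqrt H\,\tau\le\eta,\qquad \eta+\tau\le\alpha/10 .
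$$

**Step 2: linearize in the posterior.** We have $Q_{\max}-V^\circ=G\ell_0\le2Q_{\max}$, where
$$
\ell_0(s)=Q_{\max}/H-\langle\pi_s^\circ,r(s,\cdot)\rangle+\alpha\mathrm{KL}(\pi_s^\circ\|\mu_s)\ge0.
$$
Lemma 4 gives $\|\sigma_{V^\circ}^2\|_G\le8Q_{\max}^2$.

Define $\ell(s)\in L^2(P_0)$ by $\ell(s)(T)=\gamma((K_T-K)V^\circ)(s)$, and let $g=G\ell$. Jensen's inequality gives $|\ell|\le\sigma_{V^\circ}$. Hence
$$
\|\ell\|_G^2\le8HQ_{\max}^2,\qquad \|\sigma_g^2\|_G\le16HQ_{\max}^2.
$$
For $\sigma=\sigma_{V^\circ}+2\sigma_g$, Minkowski's inequality and $H\ge2$ give $\|\sigma^2\|_G\le100HQ_{\max}^2$. The state function $b=\xi\sigma+\tau$ therefore satisfies
$$
\|b^2\|_G\le4\eta^2,\qquad\|b\|_G\le20\omega\alpha. \tag{10}
$$

For admissible $P=(1+u)P_0$, put
$$
v=\langle u,g\rangle_{L^2(P_0)},\qquad W_P=V^\circ+v,\qquad e_P=r+\gamma\bar T_PW_P-Q^\circ .
$$
Then $\sigma_v\le\xi\sigma_g$, and
$$
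v=\gamma(K_P-K)V^\circ+\gamma Kv,\qquad e_P=\gamma(\bar T_P-\bar T_{P_0})V^\circ+\gamma\bar T_Pv .
$$
Let $\mathrm{sd}_s$ denote standard deviation over $a\sim\pi_s^\circ$. We claim
$$
\|e_P\|_\infty\le\eta,\qquad \mathrm{sd}_s(e_P)\le\xi\sigma(s),\qquad |\langle\pi_s^\circ,e_P(s,\cdot)\rangle-v(s)|\le\xi b(s). \tag{11}
$$

- The first bound follows from $|V^\circ|\le Q_{\max}$ and $|v|\le\xi\sqrt{8H}\,Q_{\max}$.
- For the second, center $V^\circ$ at $KV^\circ(s)$ and $v$ at $Kv(s)$. The entrywise kernel bound and Jensen's inequality bound the standard deviations of the two terms of $e_P$ by $\xi\sigma_{V^\circ}(s)$ and $(1+\xi)\sigma_v(s)$.
- In the third, the difference equals $\gamma((K_P-K)v)(s)$. Its magnitude is at most $\xi\sigma_v(s)$.

**Step 3: evaluate policies near the optimum.** Define the compact set
$$
\mathcal C=\{\phi:\ \|\phi\|_\infty\le\eta+\tau,\ \ \mathrm{sd}_s(\phi)\le b(s)\text{ for all }s\}.
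$$
Call $\pi$ *close* if $\pi\propto\pi^\circ e^{\phi/\alpha}$ for some $\phi\in\mathcal C$. We show that
$$
\|V_P^\pi-W_P\|_\infty\le\tau\quad\text{for every close }\pi\text{ and admissible }P. \tag{12}
$$

Since $|\phi|/\alpha\le0.1$,
$$
\|\pi_s/\pi_s^\circ-1\|_{L^2(\pi_s^\circ)}\le e^{0.2}\,\mathrm{sd}_s(\phi)/\alpha\le1.25\,b(s)/\alpha .
$$
This quantity bounds $\|\pi_s-\pi_s^\circ\|_1$, and its square bounds $\mathrm{KL}(\pi_s\|\pi_s^\circ)$.

Let $X=V_P^\pi-W_P$, and let $K'$ be the state transition matrix of $\pi$ under $\bar T_P$. By (2) at $P_0$, we have $X=\varrho+\gamma K'X$, where
$$
\varrho(s)=\langle\pi_s-\pi_s^\circ,e_P(s,\cdot)\rangle+\big(\langle\pi_s^\circ,e_P(s,\cdot)\rangle-v(s)\big)-\alpha\mathrm{KL}(\pi_s\|\pi_s^\circ).
$$
Cauchy–Schwarz and (11) give $|\varrho|\le3b^2/\alpha+\xi b$. By (10), $\|\varrho\|_G\le1220\omega^2\alpha/H$.

Row $s$ of $K'-K$ has $\ell_1$ norm at most $\xi+1.25b(s)/\alpha$. This function has $G$-norm at most $26\omega\le0.13$. From $X=G\varrho+\gamma G(K'-K)X$ we obtain
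$$
\|X\|_\infty\le1220\omega^2\alpha/H+0.13\|X\|_\infty ,
$$
which proves (12).

**Step 4: close policies remain close.** By (11),
$$
\|V-W_P\|_\infty\le\tau\quad\Longrightarrow\quad r+\gamma\bar T_PV-Q^\circ\in\mathcal C. \tag{13}
$$
Consider soft policy iteration under $P$, which replaces $\pi$ by the Gibbs policy of $Q_P^\pi$. Started at $\pi^\circ$, it stays close by (12) and (13). Its values dominate those of soft value iteration, so it converges to $\pi_P^*$. Since $\mathcal C$ is compact, $\pi_P^*$ is close. In particular, $\pi_0$ is close.

Suppose $\pi_k$ is close, and write $P=P_k$. Proposition 1 and (12) give
$$
W_P-\tau\le V_P^{\pi_k}\le V_P^{\pi_{k+1}}\le V_P^*\le W_P+\tau .
$$
By (13), $Q_P^{\pi_{k+1}}-Q^\circ\in\mathcal C$. By (5), $\pi_{k+1}$ is represented at each state by a convex combination of this function and the function representing $\pi_k$. The constraints defining $\mathcal C$ are convex and act separately at each state. So $\pi_{k+1}$ is close.

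Applying (12) to $\pi_k$ and $\pi_P^*$ bounds the regret by $2\tau=2(200\chi)^2\alpha/H$. Finally,
$$
\mathcal J_P(\pi_k)\ge\widehat{\mathcal J}_P(\pi_k)\ge\widehat{\mathcal J}_P(\mu)-2\tau=\mathcal J_P(\mu)-2\tau. \qquad\blacksquare
$$

## Appendix B Limitations

Theorem 1 is a worst-case result about the exact update (4). Its state space is enormous and $\epsilon_0$ is extremely small, so it does not predict failure of the neural implementation in [1]. For random batches it proves recurrence of collapse, without a useful bound on its frequency. It does not show that (1) is necessary for fixed-batch Gibbs updates. Theorem 2 requires a start at a regularized optimum. The constants $10^{-3}$ and $500$ have not been optimized.
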